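# THE EXACT INTEGRABILITY CONDITION FOR POINTWISE CONVERGENCE OF GIBBS $I_0$ PROJECTIONS WITH BOUNDED GAPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A step of the data augmentation method, or of a Gibbs sampler, is an $I_0$ projection on the class of measures sharing one conditional distribution with the target $\pi^*$. We study the laws $\pi_n$ produced by finitely many such projections when their order need not be cyclic. Suppose that each class is used at least once in every $g$ steps, and that the starting law has finite Kullback–Leibler divergence $D$ from the target. We prove the maximal information inequality
$$\int \sup_n\Big|\frac{d\pi_n}{d\pi^*}-1\Big|\,d\pi^*\le C_g\big(\sqrt D+D\big),$$
and that the densities converge almost everywhere. Both hypotheses are sharp. There is an order on three classes, with $g=4$, for which no moment condition of smaller order than $u\log u$ on the starting density prevents the densities from being unbounded almost everywhere. Gaps that grow arbitrarily slowly can destroy pointwise convergence even from a bounded starting density. We also prove that finite divergence gives almost everywhere convergence when the classes are drawn i.i.d.

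*Key words and phrases:* Data augmentation, Gibbs sampler, conditional expectation, maximal inequality, $L\log L$.

## 1 Introduction

Let $\pi^*$, the target, be a probability measure on a Polish space $\Omega$. Let $\mathcal F_1,\dots,\mathcal F_d$ be sub-$\sigma$-fields of the Borel field, and let $P_i$ be conditional expectation given $\mathcal F_i$, computed from a fixed regular version. Let $\mathcal C_i$ be the class of probability measures having an $\mathcal F_i$ measurable $\pi^*$ density. A *scan* is a sequence $i_1,i_2,\dots$ in $\{1,\dots,d\}$. From a starting law $\pi_0=u_0\pi^*$ it produces
$$\pi_n=u_n\pi^*,\qquad u_n=U_nu_0,\qquad U_n=P_{i_n}\cdots P_{i_1}.$$
We write $I_0(P,Q)=\int\log(dQ/dP)\,dQ$ and
$$D=I_0(\pi^*,\pi_0)=\int u_0\log u_0\,d\pi^*.$$
When $D<\infty$, the chain rule shows that $\pi_n$ minimizes $I_0(\cdot,\pi_{n-1})$ over $\mathcal C_{i_n}$. If $\mathcal F_i$ is generated by all blocks of coordinates except the $i$-th, this is the Gibbs sampler. With two blocks it is the data augmentation method of Tanner and Wong (1987).

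Shyamalkumar (1996) described data augmentation as cyclic $I_0$ projection. He used a divergence inequality to prove convergence in total variation, under conditions which include boundedness of $u_0$. We ask how far the divergence alone controls the densities themselves, and whether the cyclic order matters.

The closest published results concern powers of one operator. For two classes, $u_n$ converges almost everywhere when $u_0\in L_2$ (Burkholder and Chow (1961)), and it has an integrable supremum and converges when $D<\infty$ (Rota (1962)). For a cyclic scan of more classes, Burkholder's conjecture of almost everywhere convergence was proved in $L_2$ by Delyon and Delyon (1999) and in $L_p$, $p>1$, by Cohen (2007). See also Le Merdy and Xu (2012), Cohen, Cuny and Lin (2014) and, for the statistical setting, Diaconis, Khare and Saloff-Coste (2010). Rota's method needs a palindromic product, and the later methods use the spectral theory of a fixed sweep. Neither is available for a general scan.

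For scans with bounded gaps, Sakai (1995) proved convergence in $L_2$ norm. For unrestricted scans even this fails (Kopecká and Müller (2014), Komisarski (2017)). Burkholder (1962) showed that Rota's condition is needed when infinitely many $\sigma$-fields are allowed. Ornstein (1968) showed that mere integrability is not enough for powers of one self-adjoint Markov operator; see also Tao (2015).

We determine the exact condition for the family of scans with bounded gaps.

* Finite $D$ gives almost everywhere convergence, together with the inequality in the abstract (Theorem 3.2). The constant depends only on the gap bound.
* For each nondecreasing $\varphi(t)=o(\log t)$, the condition $\int u_0\varphi(u_0)\,d\pi^*<\infty$ is insufficient, already for a scan made of the sweeps $123$ and $213$ (Theorem 4.1).
* The gap bound cannot be replaced by any bound that increases to infinity (Theorem 4.2).

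An i.i.d. scan has unbounded gaps, but finite $D$ still gives almost everywhere convergence for it (Theorem 3.3).

The positive results rest on a basic inequality (Theorem 3.1). It bounds the rise of the density over a stretch of iterations by the divergence lost in that stretch and an energy at its start. To prove it we rank, at each point, the values that the density takes over time. We then cut the density at a level which depends on all of these ranks. Truncated energy estimates go back to De Giorgi (1957), and the absorption step is related to the hole-filling of Widman (1971).

Section 2 collects what we need about the projections. Section 3 contains the convergence results and an application. Section 4 contains the two converses.

## 2 $I_0$ Projections

Integrals over $\Omega$, inner products and the norm $\|\cdot\|$ refer to $\pi^*$ and $L_2(\pi^*)$. We consider two kinds of scan.

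**Case 1.** The scan is non-random, and any $g$ consecutive terms contain all of $1,\dots,d$. Here we put $\rho_i=1/d$.

**Case 2.** The $i_n$ are i.i.d. with $\rho_i=\mathbb P(i_n=i)>0$ for all $i$. Here we put $g=1$.

Expectation over the scan is written $\mathbb E$ and may be ignored in Case 1. Constants $C$ depend only on $g$ in Case 1 (note that $d\le g$), and only on $(\rho_i)$ in Case 2. Let $\bar P=\sum\rho_iP_i$. Let $P_\infty$ be conditional expectation given the sets which lie, up to null sets, in every $\mathcal F_i$. For $f\ge0$ put $\operatorname{Ent}f=\int f\log f-(\int f)\log\int f$.

The measure $\kappa_i(dx,dy)=\pi^*(dx)P_i(x,dy)$ is symmetric. Define
$$\mathcal E_i(f,h)=\langle f-P_if,h\rangle=\tfrac12\iint (f(x)-f(y))(h(x)-h(y))\,d\kappa_i,$$
$$\mathcal E_i(f)=\mathcal E_i(f,f)=\|f-P_if\|^2,\qquad \mathcal E=\sum_i\mathcal E_i .$$

**Lemma 2.1** *The following hold for bounded functions.*

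*(i) If $|f(x)-f(y)|\le\sum_j|f_j(x)-f_j(y)|$ for all $x,y$, then $\mathcal E(f)^{1/2}\le\sum_j\mathcal E(f_j)^{1/2}$.*

*(ii) If $p$ is non-random and $\mathbb E\#\{1\le n\le N:\zeta_n(x)\ne0\}\le k$ for all $x$, then*
$$\mathbb E\sum_{n=1}^N|\mathcal E_{i_n}(p,\zeta_n)|\le\Big(2k\,\mathcal E(p)\;\mathbb E\sum_{n=1}^N\mathcal E(\zeta_n)\Big)^{1/2}.$$

*(iii) Let $f_a(x)\ge0$, where $a$ ranges over a measure space of mass $N$. For each $x$ let $j\mapsto f^*_j(x)$, $0<j<N$, be the decreasing rearrangement of $a\mapsto f_a(x)$. Then $\int_0^N\mathcal E(f_j^*)\,dj\le\int\mathcal E(f_a)\,da$.*

PROOF. Part (i) is Minkowski's inequality. In (ii) the integrand vanishes unless $\zeta_n(x)\neq0$ or $\zeta_n(y)\ne0$. Bound $\kappa_{i_n}$ by $\sum_i\kappa_i$ and apply Cauchy–Schwarz. For (iii), the Hardy–Littlewood rearrangement inequality gives
$$\int_0^N(f_j^*(x)-f_j^*(y))^2dj\le\int(f_a(x)-f_a(y))^2da,$$
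which we integrate against each $\kappa_i$. □

For a sequence $w=(w_0,\dots,w_N)$ put
$$e_n(w)=\mathcal E_{i_n}(w_{n-1})+\|w_n-P_{i_n}w_{n-1}\|^2 .$$
Since $P_{i_n}$ is an orthogonal projection,
$$2\langle w_n-P_{i_n}w_{n-1},w_n\rangle=\|w_n\|^2-\|w_{n-1}\|^2+e_n(w),\qquad \|w_n-w_{n-1}\|^2\le2e_n(w).\tag{2.1}$$

**Lemma 2.2** *There is a constant $\Lambda\ge1$ such that, whenever $N\ge g$ and each $w_n$ depends on the random part of the scan only through $i_1,\dots,i_n$,*
$$\mathbb E\sum_{n=0}^N\mathcal E(w_n)\le\Lambda\,\mathbb E\sum_{n=1}^Ne_n(w).$$

PROOF. In Case 1, given $n$ and $i$, choose $m\in[1,N]$ with $i_m=i$ and $|m-1-n|\le g$. Then
$$\mathcal E_i(w_n)^{1/2}\le e_m^{1/2}+\|w_n-w_{m-1}\|\le 3\sum_{|r-n|\le g+1}e_r^{1/2}.$$
Square and sum. In Case 2, independence gives $\mathbb Ee_n\ge(\min_i\rho_i)\,\mathbb E\mathcal E(w_{n-1})$. For the last term use $\mathcal E(w_N)\le2\mathcal E(w_{N-1})+4d\,e_N$. □

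We next split the divergence into levels. For $\sigma>0$ and $t\ge0$ let
$$B_\sigma(t)=\min_{0\le v\le t}\{v^2/2+\sigma(t-v)\}.$$
The minimum is attained at $v=t\wedge\sigma$. Put
$$\Delta_\sigma(N)=\int B_\sigma(u_0)-\mathbb E\int B_\sigma(u_N),\qquad F(h)=\int_0^\infty\mathcal E(h\wedge\sigma)\frac{d\sigma}{\sigma^2}.$$

**Lemma 2.3** *Let $u_0\ge0$ be bounded and $N\ge g$. Then*
$$\int_0^\infty\Delta_\sigma(N)\frac{d\sigma}{\sigma^2}=\operatorname{Ent}u_0-\mathbb E\operatorname{Ent}u_N,\tag{2.2}$$
$$\mathbb E\sum_{n=0}^N\mathcal E(u_n\wedge\sigma)\le2\Lambda\Delta_\sigma(N)\le\Lambda\min\Big\{2\sigma\!\int u_0,\ \|u_0\|^2\Big\}.\tag{2.3}$$
*In particular $\mathbb E\sum_{n\ge0}F(u_n)\le2\Lambda\operatorname{Ent}u_0$.*

PROOF. Since $\int u_N=\int u_0$, we may subtract from $B_\sigma$ its tangent at $1$. We have $B_\sigma''(t)=1_{\{t<\sigma\}}$, so the non-negative remainder integrates against $d\sigma/\sigma^2$ to $t\log t-t+1$. This gives (2.2).

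Let $v_n=u_n\wedge\sigma$ and $b_n=u_n-v_n$. By Jensen's inequality,
$$\mu_n:=v_n-P_{i_n}v_{n-1}=P_{i_n}b_{n-1}-b_n\ge0 .\tag{2.4}$$
Hence $\langle\mu_n,v_n\rangle\le\sigma\int(b_{n-1}-b_n)$, and (2.1) gives $e_n(v)/2\le\int B_\sigma(u_{n-1})-\int B_\sigma(u_n)$. Now use Lemma 2.2. □

We shall quote the following classical facts.

**Lemma 2.4** *(i) Let $f\ge0$ be integrable. The Abel means $(1-s)\sum_ms^m\bar P^mf$ tend to $P_\infty f$ a.e. as $s\uparrow1$. Their supremum over $0<s<1$ exceeds $t$ on a set of measure at most $t^{-1}\int f$.*

*(ii) We have $\|\sup_n|\bar P^nf|\|\le C\|f\|$. If $f\ge0$ and $f\log f$ is integrable, then $\bar P^nf\to P_\infty f$ a.e.*

PROOF. Abel means are averages of Cesàro means, so (i) is Hopf's ergodic theorem; see Krengel (1985). Part (ii) is the theorem of Stein (1961) and Rota (1962) for the self-adjoint, non-negative definite Markov operator $\bar P$. □

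## 3 Convergence Results

The first sub-section proves two estimates common to both cases. The next two treat the cases in turn.

### 3.1 Truncation by ranks

Fix a bounded non-random $h=u_0\ge0$, an integer $N\ge g$ and a number $\sigma>0$. At each point of $\Omega$ define, for real $k>0$,
$$\nu(t)=\mathbb E\#\{1\le n\le N:u_n>t\},\qquad q_k=\inf\{t\ge h:\nu(t)\le k\}.$$
The functions $q_k$ are non-random and decrease with $k$. They satisfy $\nu(q_k)\le k\wedge N$, and $q_k=h$ for $k\ge N$. Put
$$c=\frac1{128\Lambda^2},\qquad \alpha(dk)=N^ck^{-1-c}\,dk\ \text{ on }[1/2,\infty),\qquad \Theta(t)=t+\int(t-q_k)_+\,\alpha(dk).$$
At each point, $\Theta$ is continuous and strictly increasing from $0$ to $\infty$. Define the function $H$ on $\Omega$ by $\Theta(H)=\sigma$, and set
$$v_n=u_n\wedge H,\quad b_n=u_n-v_n,\quad p_k=q_k\wedge H,\quad w_{n,k}=(v_n-p_k)_+=(v_n-q_k)_+ .$$
Since $\Theta(t)=t$ for $t\le h$, we have $v_0=h\wedge\sigma$. Also $w_{0,k}=0$, and we put $w_{n,k}=0$ for $n<0$. Write
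$$\gamma_n=P_{i_n}b_{n-1}\ge0,\qquad \mu_n=v_n-P_{i_n}v_{n-1}=\gamma_n-b_n.$$
Because $H$ is not constant, this $\mu_n$ can have either sign. We shall bound the non-negative quantities
$$V_k=\mathbb E\sum_{n=1}^Ne_n(w_{\cdot,k}),\qquad W_k=\mathbb E\sum_{n=1}^N\mathcal E(w_{n,k}),$$
$$G_k=(k\wedge N)\,\mathcal E(p_k),\qquad J_k=\mathbb E\sum_{n=1}^N\langle\gamma_n,H-p_k-w_{n,k}\rangle .$$
Their $\alpha$ integrals are finite and are denoted by $V,W,G,J$.

**Lemma 3.1** *We have $V+W+G+J\le C\{\Delta_\sigma(N)+N\mathcal E(h\wedge\sigma)\}$.*

PROOF. Where $w_{n,k}>0$,
$$w_{n,k}=\mu_n+P_{i_n}(v_{n-1}-p_k)+P_{i_n}p_k-p_k\le\mu_n+P_{i_n}w_{n-1,k}+P_{i_n}p_k-p_k .$$
So for every bounded $\zeta\ge0$ which vanishes where $w_{n,k}=0$,
$$\langle w_{n,k}-P_{i_n}w_{n-1,k},\zeta\rangle\le\langle\mu_n,\zeta\rangle-\mathcal E_{i_n}(p_k,\zeta).\tag{3.1}$$
Take $\zeta=w_{n,k}$. This vanishes unless $u_n>q_k$, so (2.1) and Lemma 2.1(ii) give
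$$\tfrac12V_k\le\mathbb E\sum_n\langle\mu_n,w_{n,k}\rangle+\sqrt{2G_kW_k}.$$
By (2.1) we also have $\frac12\mathbb E\|v_N\|^2-\frac12\|v_0\|^2\le\mathbb E\sum_n\langle\mu_n,v_n\rangle$. Integrate the first inequality against $\alpha$ and add the second:
$$\tfrac12V+\tfrac12\mathbb E\|v_N\|^2-\tfrac12\|v_0\|^2\le\mathbb E\sum_n\langle\mu_n,\Theta(v_n)\rangle+\sqrt{2GW}.$$
The function
$$\sigma-\Theta(v_n)=(H-v_n)+\int(H-p_k-w_{n,k})\,\alpha(dk)$$
vanishes where $b_n>0$. Its inner product with $\mu_n$ therefore equals its inner product with $\gamma_n$. It follows that
$$\mathbb E\sum_n\langle\mu_n,\Theta(v_n)\rangle\le\sigma\,\mathbb E\int(b_0-b_N)-J .$$
Now $v_0^2/2+\sigma b_0=B_\sigma(u_0)$, while $v_N^2/2+\sigma b_N\ge B_\sigma(u_N)$. Hence
$$\tfrac12V+J\le\Delta_\sigma(N)+\sqrt{2GW}.\tag{3.2}$$

To absorb the last term, regard $w_{n,k}(x)$ as a function of $n\in\{1,\dots,N\}$ and of the scan, under counting measure times $\mathbb P$. Its decreasing rearrangement is $j\mapsto(p_j-p_k)_+$. Lemma 2.1(iii) gives $\int_0^{k\wedge N}\mathcal E(p_j-p_k)\,dj\le W_k$, and so
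$$\int_0^{k\wedge N}\mathcal E(p_j)\,dj\le2W_k+2G_k .$$
Integrate against $\alpha$. Since $\alpha[j,\infty)=(N/j)^c/c$ for $j\ge 1/2$, we obtain
$$\int_{1/2}^N(N/j)^c\,\mathcal E(p_j)\,dj\le2c\,(W+G).$$
The left side equals $G-c^{-1}N\mathcal E(h\wedge\sigma)$. Therefore
$$G\le4cW+2c^{-1}N\mathcal E(h\wedge\sigma).\tag{3.3}$$
By Lemma 2.2, $W\le\Lambda V$. Our choice of $c$ now gives
$$\sqrt{2GW}\le\frac W{8\Lambda}+4\Lambda G\le\frac V4+CN\mathcal E(h\wedge\sigma).$$
Thus (3.2) bounds $V$ and $J$. The bounds for $W$ and $G$ follow from $W\le\Lambda V$ and (3.3). □

The next lemma turns these energies into a bound on how quickly $w_{n,k}$ can rise.

**Lemma 3.2** *There are numbers $T_k$ with $\int T_k\,\alpha(dk)\le C\{\Delta_\sigma(N)+N\mathcal E(h\wedge\sigma)\}$ such that, for all $k\ge1/2$ and all integers $s\ge1$,*
$$\mathbb E\sum_{m=1}^N\|(w_{m,k}-w_{m-s,k})_+\|^2\le s\,T_k .$$

PROOF. Write $w_n$ for $w_{n,k}$. For $a,t\ge0$ let $\tau_a(t)=\min\{t,(a-t)_+\}$. This function is 1-Lipschitz in each argument, and
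$$\int_t^a\tau_a\ge\tfrac14(a-t)_+^2,\qquad \int_{t'}^t\tau_a\le(t-t')\tau_a(t)+\tfrac12(t-t')^2 .$$
Apply the first bound with $a=w_m$ and $t=w_{m-s}$. Split the integral at the successive values $w_n$, and apply the second bound to each piece. Summing over $m$ gives, pointwise,
$$\frac1{4s}\sum_{m=1}^N(w_m-w_{m-s})_+^2\le\sum_{n=1}^N\Big\{(w_n-w_{n-1})\zeta_n+\tfrac12(w_n-w_{n-1})^2\Big\},$$
where
$$\zeta_n=\frac1s\sum_{m=n}^{(n+s-1)\wedge N}\tau_{w_m}(w_n).$$
The function $\zeta_n$ vanishes where $w_n=0$, and $0\le\zeta_n\le H-p_k-w_n$. By Lemma 2.1(i), $\mathbb E\sum_n\mathcal E(\zeta_n)\le4W_k$. From (3.1) and $\mu_n\le\gamma_n$,
$$\langle w_n-w_{n-1},\zeta_n\rangle\le\langle\gamma_n,\zeta_n\rangle-\mathcal E_{i_n}(p_k,\zeta_n)-\mathcal E_{i_n}(w_{n-1},\zeta_n).$$
Using Lemma 2.1(ii), Cauchy–Schwarz and (2.1), we may therefore take
$$T_k=4\big(J_k+2\sqrt{2G_kW_k}+2W_k+V_k\big).$$
Lemma 3.1 bounds its integral. □

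### 3.2 Case 1: Scans with bounded gaps

The following is the basic inequality.

**Theorem 3.1** *In Case 1 let $u_0\ge0$ be bounded, $N\ge g$ and $S=\max_{0\le n\le N}u_n$. Then*
$$\int\big(\sqrt S-\sqrt{u_0}\big)^2\le C\{\operatorname{Ent}u_0-\operatorname{Ent}u_N+N\,F(u_0)\}.$$

PROOF. We keep the notation of 3.1. At each point at most $k$ of the $w_{n,k}$ are positive. So for each $m$, at least half of the integers $s\in[1,\lceil2k\rceil]$ have $w_{m-s,k}=0$. Summing Lemma 3.2 over this range of $s$ gives $k^{-1}\sum_m\|w_{m,k}\|^2\le CT_k$.

Now let $\sigma$ vary. The functions $w_{m,k}$ depend on $\sigma$, but $q_k$ and $\Theta$ do not. By (2.2), the function
$$X=\int_0^\infty\!\!\int\frac1k\sum_mw_{m,k}^2\,\alpha(dk)\,\frac{d\sigma}{\sigma^2}$$
has integral at most $C\{\operatorname{Ent}u_0-\operatorname{Ent}u_N+NF(h)\}$. It is enough to prove that $(S-h)^2\le CSX$ at each point where $S>h$, since $(\sqrt S-\sqrt h)^2\le(S-h)^2/S$.

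Put $\eta_k=q_{k/2}-q_k$ and $Z_j=\Theta(q_j)$. If $\eta_k>0$, then more than $k/2$ of the $u_m$ are at least $q_{k/2}$. If also $\sigma\ge Z_{k/2}$, then $H\ge q_{k/2}$, and $w_{m,k}\ge\eta_k$ for each such $m$. Hence
$$X\ge\frac12\int_{1/2}^{2N}\frac{\eta_k^2}{Z_{k/2}}\,\alpha(dk).\tag{3.4}$$
As $q_k=S$ for $k<1$ and $q_k=h$ for $k\ge N$,
$$\int_{1/2}^{2N}\eta_k\frac{dk}k=(S-h)\log2 .\tag{3.5}$$
Finally, $(q_j-q_k)_+=\int_h^S1_{\{j<\nu(t)\le k\}}\,dt$, so that
$$Z_j\le S+\frac1c\int_h^S1_{\{j<\nu(t)\}}\Big(\frac N{\nu(t)}\Big)^c\,dt .$$
It follows that
$$N^{-c}\int_0^NZ_j\,j^{c-1}\,dj\le\frac Sc+\frac{S-h}{c^2}\le\frac{2S}{c^2}.\tag{3.6}$$
Apply Cauchy–Schwarz to (3.5), and then use (3.4) and (3.6):
$$(S-h)^2\log^22\le2X\cdot N^{-c}\int_{1/2}^{2N}Z_{k/2}\,k^{c-1}\,dk\le\frac{8}{c^2}\,SX .\qquad\square$$

**Remark 3.1** The bound (3.6) does not grow with $N$. This is the reason for cutting the density at $H$ rather than at a constant level.

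It remains to control the density at one well chosen time in each dyadic block. Let $\mathcal L=\sum_i(I-P_i)$ and $R_n=(I+n\mathcal L)^{-1}$. Each $R_n$ is an Abel mean of $\bar P$.

**Lemma 3.3** *In Case 1 let $u_0$ be a bounded probability density. There are functions $Y,y_n\ge0$ such that $u_n\le Y+y_n$ for $n\ge1$, and*
$$\int Y\le4+4D,\qquad\sum_{n\ge1}\frac1n\int y_n\le CD .$$
*Moreover $\sum_{n\ge1}n^{-1}\|u_n-R_nu_0\|^2<\infty$.*

PROOF. The spectral theorem gives $\|f-R_nf\|^2\le n\mathcal E(f)$ and $\mathcal E(R_nf)\le\|f\|^2/n$. By duality, the second bound implies $\|R_n(I-P_i)f\|^2\le\mathcal E(f)/n$.

Let $v_n=u_n\wedge\sigma$, and let $\mu_n\ge0$ be as in (2.4). Then
$$v_n=R_n\Big(v_0+\sum_{m=1}^n\mu_m\Big)+r_n^\sigma,\qquad r_n^\sigma=(I-R_n)v_n-\sum_{m=1}^nR_n(I-P_{i_m})v_{m-1}.$$
Thus $n^{-1/2}\|r_n^\sigma\|\le\mathcal E(v_n)^{1/2}+n^{-1}\sum_{m<n}\mathcal E(v_m)^{1/2}$. By Hardy's inequality,
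$$\sum_{n\ge1}\frac{\|r^\sigma_n\|^2}n\le9\sum_{n\ge0}\mathcal E(u_n\wedge\sigma).\tag{3.7}$$
Taking $\sigma\ge\sup u_0$ and using (2.3) proves the last assertion.

Let $f_\sigma=(v_0-\sigma/4)_++\sum_{m\ge1}\mu_m$. By (2.4), $\int f_\sigma\le\int(u_0-\sigma/4)_+$. By Lemma 2.4(i), the set $A_\sigma=\{\sup_nR_nf_\sigma>\sigma/4\}$ has measure at most $(4/\sigma)\int(u_0-\sigma/4)_+$. Outside $A_\sigma$, the inequality $u_n\ge\sigma$ forces $r_n^\sigma\ge\sigma/2$. Hence $u_n\le Y+y_n$, where
$$Y=\int_0^\infty1_{A_\sigma}\,d\sigma,\qquad y_n=4\int_0^\infty(r_n^\sigma)^2\frac{d\sigma}{\sigma^2}.$$
Splitting the first integral at $\sigma=4$ gives
$$\int Y\le4+4\int_{\{u_0>1\}}(u_0\log u_0-u_0+1)\le4+4D.$$
The bound on the $y_n$ follows from (3.7) and Lemma 2.3. □

**Theorem 3.2** *Let any $g$ consecutive terms of the scan contain all of $1,\dots,d$, and let $D=I_0(\pi^*,\pi_0)<\infty$. Then $u_n\to P_\infty u_0$ almost everywhere $[\pi^*]$, and*
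$$\int\sup_{n\ge0}|u_n-1|\,d\pi^*\le C_g\big(\sqrt D+D\big),\tag{3.8}$$
*where $C_g$ depends only on $g$.*

PROOF. Suppose first that $u_0$ is bounded. By Lemmas 2.3 and 3.3, and averaging over each dyadic block, there are times $t_j\in[2^j,2^{j+1})$, $j\ge0$, with
$$\sum_j\Big\{2^jF(u_{t_j})+\int y_{t_j}\Big\}\le CD .\tag{3.9}$$
Let $S_j$ be the maximum of $u_n$ over $t_j\le n\le t_j+g2^{j+2}$. These intervals cover all $n\ge1$, and each $n$ lies in at most $C$ of them. The sequence $\operatorname{Ent}u_n$ is non-negative and non-increasing. So Theorem 3.1, applied from each $t_j$, gives
$$\sum_j\int\big(\sqrt{S_j}-\sqrt{u_{t_j}}\big)^2\le CD .\tag{3.10}$$
Since
$$\sup_nu_n\le u_0+2Y+2\sum_jy_{t_j}+2\sum_j\big(\sqrt{S_j}-\sqrt{u_{t_j}}\big)^2,$$
we obtain $\int\sup_nu_n\le C(1+D)$. By homogeneity and monotone convergence, for every integrable $f\ge0$ of finite entropy,
$$\int\sup_nU_nf\le C\Big(\int f+\operatorname{Ent}f\Big).\tag{3.11}$$

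We turn to convergence, again first for bounded $u_0$. Choose the $t_j$ afresh so that both the sum in (3.9) and $\sum_j\|u_{t_j}-R_{t_j}u_0\|^2$ are finite. The sum in (3.10) is then finite too. By Lemma 2.4(i), both $u_{t_j}$ and $S_j$ tend to $P_\infty u_0$ a.e. Hence $\limsup u_n\le P_\infty u_0$. The same result for $\sup u_0-u_0$ gives the matching lower limit. For unbounded $u_0$, write $u_0=u_0\wedge M+(u_0-M)_+$. By (3.11), the maximal function of the second part tends to $0$ in $L_1$ as $M\to\infty$, and convergence follows.

Finally, let $D>0$ and apply (3.11) to $f=|u_0-1|$. Pinsker's inequality gives $\int f\le\sqrt{2D}$. With $a=\sqrt D$,
$$\operatorname{Ent}f\le\int\{f\log(f/a)-f+a\}\le a+\int f\log_+(f/a).$$
Let $\psi=u_0\log u_0-u_0+1$, so that $\int\psi=D$. Where $u_0\le2$, the last integrand is at most $f^2/a\le4\psi/a$. Where $u_0>2$, it is at most $f\log f+f/a\le C(1+1/a)\psi$. Thus $\operatorname{Ent}f\le C(\sqrt D+D)$, which proves (3.8). □

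**Remark 3.2** Both terms in (3.8) are needed. The term $\sqrt D$ is needed already at $n=0$, and Lemma 4.2 shows that linear growth in $D$ occurs.

### 3.3 Case 2: Independent random scans

Two estimates replace Theorem 3.1. The first handles the large values of the starting density. Its proof adapts the backward majorant used for parabolic capacity by Pierre (1983).

**Lemma 3.4** *In Case 2, for integrable $f\ge0$, $N\ge2$ and $\sigma>0$,*
$$(\mathbb P\times\pi^*)\Big\{\max_{n\le N}U_nf>\sigma\Big\}\le\frac{C\log N}\sigma\int f .$$

PROOF. By monotone convergence we may take $f$ bounded. Let $K=(1-1/N)\bar P$ and $A=I-K$. The spectrum of $A$ lies in $[1/N,1]$. Since $A\ge\rho_i(I-P_i)$, duality gives, uniformly in $N$,
$$\|A^{-1/2}(I-P_i)v\|^2\le C\mathcal E(v).\tag{3.12}$$
Let $v_n=(U_nf)\wedge\sigma$, and let $\mu_n\ge0$ be as in (2.4). Define $y_N=0$ and $y_{n-1}=Ky_n+\mu_n$, so that $y_n\ge0$. Then
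$$v_{n-1}+y_{n-1}=K(v_n+y_n)+\phi_n,\qquad \phi_n=Av_n+(I-P_{i_n})v_{n-1}.$$
Put $\phi_m=0$ outside $[1,N]$, and $x_n=\sum_{m>n}K^{m-n-1}\phi_m$ for $n\in\mathbb Z$. We have shown that
$$0\le v_n\le K^{N-n}v_N+x_n\qquad(0\le n\le N).$$
By (3.12), (2.3) and $\|v_n\|^2\le\sigma\int f$,
$$\mathbb E\sum_m\|A^{-1/2}\phi_m\|^2\le C\sigma\int f.$$

The Fourier series in $n$ satisfy $\hat x(\omega)=e^{-i\omega}(I-e^{-i\omega}K)^{-1}\hat\phi(\omega)$. For $1/N\le\lambda\le1$ and $|\omega|\le\pi$,
$$\frac\lambda{|1-(1-\lambda)e^{-i\omega}|^2}\le\frac{C\lambda}{\lambda^2+\omega^2}\le\frac C{|\omega|+1/N}.$$
Fourier inversion, Cauchy–Schwarz, the spectral theorem and Parseval's identity give
$$\Big\|\sup_n|x_n|\Big\|^2\le C\log N\int_{-\pi}^\pi\Big(|\omega|+\frac1N\Big)\|\hat x(\omega)\|^2d\omega\le C\log N\sum_m\|A^{-1/2}\phi_m\|^2 .$$
Lemma 2.4(ii) handles $K^{N-n}v_N$. So $\mathbb E\|\max_{n\le N}v_n\|^2\le C\sigma\log N\int f$, and Chebyshev's inequality finishes the proof. □

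The second estimate compares late iterates with those of the averaged operator.

**Lemma 3.5** *In Case 2, if $0\le f\le M$ and $r\ge1$ is an integer, then*
$$\mathbb E\Big\|\Big(\max_{2r\le n\le4r}U_nf-\sup_{n\ge r}\bar P^nf\Big)_+\Big\|^2\le CM^2r^{-c/3}.$$

PROOF. Write $u_n=U_nf$. Then
$$z_n:=u_n-\bar P^nf=\sum_{m=1}^n\bar P^{n-m}\xi_m,$$
where the $\xi_m=(P_{i_m}-\bar P)u_{m-1}$ are martingale differences. By (3.12),
$$\sum_{j\ge0}\|K^j\xi_m\|^2\le\|A^{-1/2}\xi_m\|^2\le C\mathcal E(u_{m-1}).$$
Letting $N\to\infty$ replaces $K$ by $\bar P$ on the left. Orthogonality and (2.3) now give
$$\mathbb E\sum_n\{\|z_n\|^2+\mathcal E(u_n)\}\le CM^2 .\tag{3.13}$$

Choose $t\in[r,2r)$ with $\mathbb E\{\|z_t\|^2+\mathcal E(u_t)\}\le CM^2/r$. Let $\mathbb E_t$ denote expectation given $i_1,\dots,i_t$. Apply sub-section 3.1 conditionally, with $h=u_t$, $N=3r$, and $\sigma$ so large that $H\ge M$. Since $\alpha[\sqrt N,2\sqrt N]\ge N^{c/2}/4$, Lemma 3.2 supplies $k\ge\sqrt N$ with
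$$T_k\le CN^{-c/2}\{M^2+N\mathcal E(u_t)\}.$$
We have $u_{t+n}\le q_k+w_{n,k}$ for $n\le N$. By Chebyshev's inequality in the definition of $q_k$,
$$q_k\le\sup_{n\ge r}\bar P^nf+|z_t|+\Big(\frac1k\,\mathbb E_t\sum_nz_n^2\Big)^{1/2}.$$
By (3.13), the last two terms have mean square at most $CM^2r^{-1/2}$.

It remains to bound $\max_nw_{n,k}$. Let $\ell=\lceil\log_2N\rceil$ and fix an integer $a$. Given $n\le N$, let $n_j$ be the largest integer at most $n$ which is congruent to $a$ modulo $2^j$, for $0\le j\le\ell$. Put $n_{\ell+1}=n_\ell-2^\ell\le0$. Each difference $n_j-n_{j+1}$ is $0$ or $2^j$, so
$$\max_{n\le N}w_{n,k}^2\le(\ell+1)\sum_{j=0}^\ell\ \sum_{\substack{1\le m\le N\\ m\equiv a\ (2^j)}}(w_{m,k}-w_{m-2^j,k})_+^2 .$$
Averaging over $a$ modulo $2^\ell$ and using Lemma 3.2 gives $\mathbb E_t\|\max_nw_{n,k}\|^2\le(\ell+1)^2T_k$. The expectation of this is at most $CM^2r^{-c/3}$. □

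**Theorem 3.3** *Let the $i_n$ be i.i.d., with every index having positive probability, and let $\pi_0$ be a fixed law with $I_0(\pi^*,\pi_0)<\infty$. Then for almost every scan, $u_n\to P_\infty u_0$ almost everywhere $[\pi^*]$.*

PROOF. Let $N_j=2^{2^j}$ and $M_j=N_j^{c/12}$. Finiteness of $D$ gives
$$\sum_j\log N_{j+1}\int(u_0-M_j)_+<\infty.$$
By Lemma 3.4 and the Borel–Cantelli lemma, $\max_{n\le N_{j+1}}U_n(u_0-M_j)_+\to0$ a.e. $[\mathbb P\times\pi^*]$. Summing Lemma 3.5 over the powers of two $r\ge N_j/2$ gives
$$\mathbb E\Big\|\Big(\sup_{n\ge N_j}U_n(u_0\wedge M_j)-\sup_{n\ge N_j/2}\bar P^nu_0\Big)_+\Big\|^2\le CN_j^{-c/6},$$
which is summable in $j$. Use these two facts for $N_j\le n\le N_{j+1}$. With Lemma 2.4(ii) they give $\limsup u_n\le P_\infty u_0$.

Applying the same conclusion to $M-u_0\wedge M$ gives $\liminf u_n\ge P_\infty(u_0\wedge M)$. Let $M\to\infty$. □

**Remark 3.3** In Case 2 we do not prove (3.8), and we do not claim that finite divergence is necessary.

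### 3.4 Application

Consider a Gibbs sampler with $d$ blocks. Suppose that each sweep updates every block once, in an order which may change from sweep to sweep but does not depend on the sampled states. Theorem 3.2 applies to every such sequence of orders, with $g=2d-1$. Let $\pi^*$ and $\pi_n$ also denote densities with respect to a reference measure $dx$, and let $D_m=I_0(\pi^*,\pi_m)$. Starting the theorem at time $m$ gives
$$\int\sup_{n\ge m}|\pi_n(x)-\pi^*(x)|\,dx\le C\big(\sqrt{D_m}+D_m\big).$$
The constant depends on the number of blocks, but not on their dimensions or on the model. So a divergence bound at one iteration controls the pointwise errors of all later densities at once. No irreducibility, positivity or continuity is required.

## 4 Sharpness of the Conditions

Here $d=3$. The $\sigma$-fields in the examples are general ones, and are not claimed to be those of three coordinate blocks.

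### 4.1 A scan that reveals the time

Concatenate the sweeps $123$ and $213$ according to independent tosses of a fair coin. Every outcome is a scan with $g=4$ and $i_{n+1}\ne i_n$. For $j\ge2$ put
$$N=2^j,\qquad m=100j,\qquad \ell=99j .$$
Call $i_t,\dots,i_{t+m-1}$ the *window at $t$*. The next lemma is the usual random coding argument for deletion errors.

**Lemma 4.1** *For almost every such scan the following holds for all large $j$. If $1\le t,t'\le N$ and the windows at $t$ and $t'$ have a common subsequence of length $\ell$, then $|t-t'|<m$.*

PROOF. Fix two disjoint windows and $\ell$ positions in each. The second window contains at least $m/3-2$ complete sweeps. For at least $32j-2$ of them, the first letter is in a chosen position. These letters are independent fair coins, independent of the first window. So the two subsequences agree with probability at most $2^{2-32j}$. There are at most $N^2\binom{100j}{j}^2\le2^{20j}$ choices. Apply the Borel–Cantelli lemma. □

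Fix a scan with this property.

### 4.2 A finite target

As in Ornstein (1968) and Tao (2015), we obtain a large maximum by delivering mass to different places at prescribed times. Their constructions use delays. Here a particle finds the time by reading about $\log N$ letters of the scan, and this costs only about $\log N$ in divergence.

**Lemma 4.2** *There is $c_0>0$ with the following property. For all large $j$ there are a finite probability space, three partitions of it, and a probability density $f\le N^{1300}$, such that $\max_{n\le N}U_nf\ge c_0\log N$ on a set of probability at least $1/4$.*

PROOF. For $r\ge1$ and $y\in\mathbb Z$ let
$$\psi_r(y)=\frac1{2\pi}\int_{-\pi}^\pi e^{-r|\omega|-iy\omega}\,d\omega=\frac{r\,(1-(-1)^ye^{-\pi r})}{\pi(r^2+y^2)}\ge\frac r{4(r^2+y^2)} .\tag{4.1}$$
Thus $\psi_1$ is a symmetric probability distribution whose $r$-th convolution power is $\psi_r$. Let $\psi$ be its image modulo $N$.

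*The states.* The target is proportional to the following weights.

* A root $o$, regarded as the empty word, has weight $N$.
* Each word in $1,2,3$ of length $r\in[1,\ell]$, with no two adjacent letters equal, has weight $3999^{r-1}$. Let $B$ be the total weight of the root and these words.
* Each pair $(x,y)\in(\mathbb Z/N)^2$ has weight $N^2B\,\psi(x-y)$.

The total weight lies between $N^3B$ and $2N^3B$. Let $f$ be the density of the point mass at $o$. Then $f\le2N^2B\le N^{1300}$.

*The partitions.* For a word $w$ of length $\ell$, let $s(w)$ be the least $t\in[1,N]$ whose window has $w$ as a subsequence. Put $s(w)=1$ if there is none. Partition $i$ has two kinds of cell.

* For each word $w$ of length less than $\ell$ which does not end in $i$, including $o$, there is the cell $\{w,wi\}$.
* For each $s\in\mathbb Z/N$ there is a cell *labelled $s$*. It contains the words $w$ of length $\ell$ which do not end in $i$ and have $s(w)=s$. It also contains the pairs with $x=s$ if $i\in\{1,2\}$, and the pairs with $y=s$ if $i=3$.

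Now $U_nf$ is the density of a particle which starts at $o$ and, at step $n$, is resampled within its cell of partition $i_n$.

*Reading the time.* For each $t\le N$, the particle first leaves $o$ at time $t$ with probability at least $1/(6N)$. It is then at the one-letter word $i_t$. In a cell $\{w,wi\}$ with $w\neq o$ it chooses the shorter word with probability $1/4000$. Generate these choices by independent coins, and call such a step bad. By the maximal ergodic inequality, with probability at least $3/4$ there are, for every $r$, at most $r/1000$ bad coins among the first $r$ after time $t$.

After a good step, and after step $t$, the word ends in the current letter. The next letter is different, so a following good step lengthens the word. No step shortens it by more than one. On the event above, the length after $r$ steps is therefore at least $1+0.996r$, until it reaches $\ell$.

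So the particle reaches a word $w$ of length $\ell$ by time $t+m-2$, without returning to $o$. At the next step it is resampled in a cell labelled $s(w)$. The word $w$ is a subsequence of the window at $t$, so Lemma 4.1 gives $|s(w)-t|<m$.

*Adding the contributions.* In a labelled cell, the words carry at most $N^{-2}$ times the weight of the pairs. Up to a factor $(1+N^{-2})^{-N}\ge1/2$, we may therefore bound probabilities from below by those of the chain on pairs alone. In that chain the label takes one step of law $\psi$ whenever the scan passes between $\{1,2\}$ and $3$, and otherwise stays fixed. Such passages occur twice in every three steps.

Fix $y\in(N/2,N]$ and let $n$ be the largest multiple of $3$ not exceeding $y$. Consider a particle as above which leaves $o$ at time $t=y-a$, where $4m\le a\le N/2$. By time $n$ its label has taken $r$ steps, with $a/3\le r\le a$. The label started within $2a$ of $y$. By (4.1) it equals $y$ at time $n$ with probability at least $1/(60a)$.

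The departure times give disjoint events. So the cell labelled $y$ in partition $3$ has, at time $n$, mass at least
$$\frac1{6N}\cdot\frac34\cdot\frac12\sum_{a=4m}^{N/2}\frac1{60a}\ge\frac{2c_0\log N}N$$
for large $j$ and an absolute $c_0>0$. The function $U_nf$ is constant on this cell, whose target probability is at most $2/N$. Hence $U_nf\ge c_0\log N$ there. The pairs with $y\in(N/2,N]$ have target probability at least $1/4$. □

### 4.3 Main Results

**Theorem 4.1** *There is a scan of three classes with $g=4$ which has the following property. For every nondecreasing $\varphi:[0,\infty)\to[1,\infty)$ with $\varphi(t)=o(\log t)$, there are a target, three $\sigma$-fields and a starting density $u_0$ such that*
$$\int u_0\,\varphi(u_0)\,d\pi^*<\infty\qquad\text{and}\qquad\limsup_nu_n=\infty\ \text{ a.e. }[\pi^*].$$

PROOF. Use the scan fixed in 4.1. Choose large powers of two $N_k$ such that $\delta_k=k/\log N_k$ satisfies
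$$\sum_k\delta_k\,\varphi(N_k^{1300})\le\tfrac12 .$$
Take the product of the corresponding spaces of Lemma 4.2, with the product $\sigma$-fields. On functions of the $k$-th coordinate, $P_i$ acts as it does in the $k$-th factor.

Let $f_k$ be the density from that factor, and $f=\sup_k\delta_kf_k$. The set $\{f_k>0\}$ has probability at most $N_k^{-2}$, so the supremum is almost surely attained. Hence
$$\int f\le\int f\varphi(f)\le\sum_k\delta_k\,\varphi(N_k^{1300})\le\tfrac12 .$$
Put $u_0=f\vee a$, with $a\in(0,1]$ chosen so that $\int u_0=1$. Then $\int u_0\varphi(u_0)<\infty$.

By Lemma 4.2, $\sup_nu_n\ge c_0k$ on an event of probability at least $1/4$ which depends only on the $k$-th coordinate. These events are independent, so infinitely many of them occur almost surely. □

**Remark 4.1** The target and the starting law are chosen after the scan, so there is no conflict with Theorem 3.3. Theorem 4.1 makes no claim about a fixed periodic scan.

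Our last result shows that the bound on the gaps is also sharp.

**Theorem 4.2** *Let $g(n)\ge3$ be nondecreasing integers tending to infinity. There are three $\sigma$-fields, a bounded starting density, and a scan in which $i_{n+1},\dots,i_{n+g(n)}$ contain all three letters for every $n$, such that $u_n$ diverges on a set of positive measure.*

PROOF. Kopecká and Müller (2014) constructed three orthogonal projections $Q_1,Q_2,Q_3$ of $\ell_2$ and an orbit $z_n=Q_{j_n}z_{n-1}$ which does not converge in norm. By Amemiya and Ando (1965) it converges weakly to a common fixed point. After subtracting this point and scaling, we have $\|z_0\|=1$, $z_n\to0$ weakly, and $\inf\|z_n\|>0$.

*A slow copy of the orbit.* Read indices modulo $3$ and put $Q_i^\perp=I-Q_i$. In the space of quadruples $(x,y_1,y_2,y_3)$ of vectors of $\ell_2$, let
$$M_i=\{y_{i+1}=0,\ y_i=\delta Q_i^\perp x\}.$$
Projection on $M_i$ sets $y_{i+1}=0$, leaves $y_{i-1}$ unchanged, and replaces $x$ and $y_i$ by
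$$x'=x+\frac{\delta}{1+\delta^2}\,Q_i^\perp(y_i-\delta x),\qquad y_i'=\delta Q_i^\perp x' .$$
Start from $(z_0,0,0,0)$. Then always $\|x\|\le1$ and $\|y_i\|\le\delta$, so each step moves $x$ by at most $2\delta^2$.

Let $G$ be a positive integer and $\delta^2\le1/G$. Consider the pattern consisting of $G$ repetitions of the pair $(i-1,i)$, followed by the letter $i+1$. In it, each letter $i$ applies $Q_i+(1+\delta^2)^{-1}Q_i^\perp$ to $x$. Each letter $i-1$ after the first moves $x$ by at most $\delta^4$. So the pattern applies $Q_i+(1+\delta^2)^{-G}Q_i^\perp$, with an error of at most $5\delta^2$. Repeating it $\lceil G^{-1/2}\delta^{-2}\rceil$ times brings $x$ within $11G^{-1/2}$ of $Q_ix$.

Thus any finite part of $(z_n,0,0,0)$ can be followed to any prescribed accuracy, by taking $G$ large and then $\delta$ small. An arbitrary initial stretch of the scan, of length $T$, moves $x$ by at most $2T\delta^2$. It can be accommodated by decreasing $\delta$ without changing $G$.

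*Passing to conditional expectations.* Let $\xi$ be an isonormal Gaussian process on the space of quadruples, and let $\mathcal F_i$ be generated by $\xi(M_i)$. Let $(z_n')$ be the orbit of $z_0'=(z_0,0,0,0)$ under the scan, and $f=1_{\{\xi(z_0')>a\}}$. With $Z$ an independent standard normal variable, induction gives
$$U_nf=\Pr\Big(\xi(z_n')+\sqrt{1-\|z_n'\|^2}\,Z>a\ \Big|\ \xi\Big).$$
This is at least $1/2$ where $\xi(z_n')>a$.

A subsequence of $(z_n)$ differs by summable errors from an orthogonal sequence with norms bounded below. Hence $\sup_n\xi(z_n,0,0,0)=\infty$ almost surely. So for every $a$, a sufficiently long and accurate slow copy makes $U_nf\ge1/2$ at some time during that copy, with probability at least $1/2$.

*The scan.* Choose $a_k$ with $\sum_k\Pr(Z>a_k)<1/2$. At stage $k$, first choose the length of the copy and $G_k$ to suit $a_k$. Next append one or more sweeps $123$, until the length $T$ of the scan satisfies $g(T-3)\ge4G_k+2$. Then choose $\delta_k$ and append the patterns of the slow copy. Each pattern has length $2G_k+1$ and contains all three letters, so the gap condition holds.

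On the product of the Gaussian spaces let $f=\sup_kf_k$, where $f_k$ is the indicator from stage $k$. Then $0<\int f<1/2$. By independence, $\limsup_nU_nf\ge1/2$ almost surely. Since $0\le U_nf\le1$ and $\int U_nf=\int f$, the sequence cannot converge almost everywhere. Take $u_0=f/\int f$. □
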